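# THE NUMBER OF INTEGER VARIABLES IN FORMULATIONS THAT ARE "OPTIMAL" AT EVERY NODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer showed that his compact model of an economy-of-scale function yields the convex envelope at every node of a branch-and-bound tree, and that small changes in the model destroy this property. We determine how many integer variables it takes to restore it. Consider functions given by a bounded mixed-integer model with a fixed number $n\ge2$ of variables, $m$ inequalities, and integer data of magnitude at most $N$, where $7\le m\le N$. The worst-case answer is of order $\log m+\log\log N$, whereas 0-1 variables alone can require order $\log N$. For fixed $n$ the construction has polynomial size. The lower bound holds for models of any size, and its term $\log\log N$ is already forced by two package sizes and one bound on the quantity purchased.

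## 1. Formulations: Optimal at the Root and at Every Node

This paper concerns the cost, in integer variables, of requiring a formulation to remain as tight as possible throughout a branch-and-bound search. The present section defines the requirement and states the main result. Sections 2 and 3 construct formulations that meet it, and Sections 4 and 5 show that their number of integer variables is of the right order.

Suppose that a commodity is sold in packages of sizes $a=(a_1,\dots,a_n)>0$ at prices $c\ge0$, with integer limits $u$ on supply. The least cost of obtaining $x\ge0$ units is

$$f(x)=\min_y\{cy:\ ay\ge x,\ 0\le y\le u,\ y\text{ integer}\}.\tag{1.1}$$

Meyer [11, Theorem 3.2 and Corollary 3.3] proved that this model is *relaxation-optimal*: dropping integrality gives the convex envelope of $f$. He also proved that it remains so when the $y_i$ receive further integer bounds. His Appendix B shows that the property can be lost if a positive constant is added to $x$, if negative coefficients are allowed, or if a second constraint involves $x$. Upper bounds on $x$ are left for later study. We ask what it takes to recover the property by using a different model of the same function.

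A *mixed-integer minimization model* (MIMM) is a representation

$$f(x)=\min_y\{cy:\ Ay+\hat Ax\le b,\ y_i\text{ integer for }i\in I\},\qquad x\in\mathbb R.\tag{1.2}$$

Any bounds on $x$ are counted among the constraints. The minimum is assumed to be attained when the constraints are feasible, and is $+\infty$ otherwise. A *node* is a bounded box $B\subset\mathbb R^I$ with integer corners. The epigraph of the relaxation at that node is

$$R(B)=\{(x,v):\ v\ge cy\text{ for some real }y\text{ with }Ay+\hat Ax\le b,\ y_I\in B\}.$$

For a single lattice point $z$, we call $R(z)$ a *piece*. The pieces are convex and their union is the epigraph $\operatorname{epi}f$. The model is *hereditary* if it is relaxation-optimal at every node, that is, if

$$R(B)=\operatorname{conv}\bigcup_{z\in B\cap\mathbb Z^I}R(z)\qquad\text{for all nodes }B.\tag{1.3}$$

(This is the hereditary sharpness of Jeroslow and Lowe [9].) Let $h(f)$ be the least number of integer variables in a hereditary MIMM for $f$. No limit is placed on its continuous variables, its constraints, or its real coefficients.

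For a bounded model, optimality at the root costs no integer variables: one replaces the feasible region by the convex hull of its mixed-integer points. With a single integer variable the result is even hereditary, because integer bounds on that variable create new vertices only where it is integer. For example, $\lceil x\rceil$ on $[0,3/2]$ is repaired by adding $y\ge2x-1$ to $y\ge x$. We will see that with two integer variables no such repair need exist.

Say that (1.2) has *type* $(n,m,N)$ if:

- it has at most $n$ variables $y_i$, integer and continuous together, and at most $m$ inequalities;
- its data are integers of absolute value at most $N$;
- its relaxed feasible region in $(x,y)$ is bounded.

Let $H_n(m,N)$ be the largest $h(f)$ among functions having a model of this type. Logarithms are to base 2, and implied constants may depend on $n$.

**Theorem 1.1:** For fixed $n\ge2$ and $7\le m\le N$,

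$$H_n(m,N)=\Theta(\log m+\log\log N).$$

The upper bound is attained by models with $(m\log N)^{O(1)}$ variables and constraints.

The best earlier upper bound known to us is $O(\log N)$. It is obtained by giving each feasible lattice point a 0-1 code and taking the convex hull, as in [1,9,15]; binary expansions are compared in [4]. Huchette and Vielma [8] introduced general integer variables to improve the branching behavior of logarithmic formulations, and noted that their formulation is not hereditary.

The known lower bounds on the number of integer variables either apply to all models, like the midpoint lemma of [10], or restrict the size of the model, as in [2]. Neither kind can show that $h(f)>2$ for a function that has a small model with two integer variables.

## 2. Covering by Progressions

Fix a feasible model of type $(n,m,N)$, and let $\Pi$ be its polytope of relaxed solutions $\xi=(x,y)$. For $\zeta\in\mathbb R^I$ and a row vector $p$, define

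$$\Pi(\zeta)=\{\xi\in\Pi:\ y_I=\zeta\},\qquad \phi_p(\zeta)=\min\{p\xi:\ \xi\in\Pi(\zeta)\}.$$

Let $Y$ be the set of lattice points $\zeta$ with $\Pi(\zeta)\ne\emptyset$. A *regular progression* is a set

$$\Big\{\zeta_0+\sum_{j=1}^n\omega_jd_j:\ \omega_j\in\{0,\dots,2^{e_j}-1\}\Big\},\qquad \zeta_0,d_j\in\mathbb Z^I,\tag{2.1}$$

on whose convex hull every $\phi_p$ is finite and affine. Such a set lies in $Y$.

We use the discrete John theorem of Tao and Vu [14] in the following form. There is an $\eta=\eta(n)\in(0,1]$ such that, for every rational polytope $C=-C$ in $\mathbb R^I$, there are lattice vectors $d_1,\dots,d_n$ (possibly zero) and integers $l_j\ge0$ with

$$\eta C\cap\mathbb Z^I\ \subseteq\ \Big\{\sum_j\omega_jd_j:\ \omega_j\in\mathbb Z,\ |\omega_j|\le l_j\Big\}\ \subseteq\ C.\tag{2.2}$$

(If $C$ has no interior, the theorem is applied in its linear span.)

**Lemma 2.1:** The set $Y$ is a union of $(m\log N)^{O(1)}$ regular progressions, each with all $e_j=O(\log N)$.

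**Proof:** Regard $\Pi(\zeta)$ as a polytope in the continuous variables, including $x$. A basis is a set of inequalities whose coefficient matrix in those variables is square and nonsingular. Its basic solution is an affine function of $\zeta$. For each basis and each inequality, multiply the slack at the basic solution by the absolute determinant of the basis. This gives a family $\mathcal G$ of at most $m^{n+2}$ affine functions of $\zeta$, with integer coefficients of magnitude $N^{O(1)}$.

Since $\Pi$ is bounded, its points have coordinates of magnitude $N^{O(1)}$. Thus every $g\in\mathcal G$ takes integer values of magnitude $N^{O(1)}$ on $Y$.

Put two points of $Y$ in the same class if every $g\in\mathcal G$ either vanishes at both, or has the same sign and the same value of $\lfloor\log_{1+\eta}|g|\rfloor$ at both. The classes are determined by position relative to $O(|\mathcal G|\log N)$ hyperplanes in dimension at most $n$. Their number is therefore $(m\log N)^{O(1)}$.

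Choose $\zeta_0$ in a class, and set

$$C=\{d:\ |g(\zeta_0+d)-g(\zeta_0)|\le|g(\zeta_0)|\text{ for all }g\in\mathcal G\}.$$

The class lies in $\zeta_0+\eta C$. Any $g$ that is non-negative at $\zeta_0$ is non-negative on $\zeta_0+C$. Hence a basis feasible at $\zeta_0$ is feasible throughout $\zeta_0+C$. Such a basis exists, so $\Pi(\zeta)\neq\emptyset$ on this set, and $C$ is bounded.

For each $p$, some basis is both primal and dual feasible at $\zeta_0$. Dual feasibility does not depend on $\zeta$, so this basis is optimal throughout $\zeta_0+C$. Thus $\phi_p$ is affine there.

By (2.2), the class is contained in a progression lying in $\zeta_0+C$. We may take $l_j=0$ when $d_j=0$, and then all $l_j\le N^{O(1)}$. Each range $\{-l_j,\dots,l_j\}$ is the union of two possibly overlapping ranges whose common length is a power of two. So $2^n$ regular progressions cover the class. ∎

The grouping of lattice points by the magnitudes of their slacks is taken from [3]. Goemans and Rothvoss [7] used it to cover the lattice points of a polytope by parallelepipeds.

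## 3. A Hereditary Model

Let the progressions of Lemma 2.1 be indexed by $\tau=1,\dots,t$, with data $\zeta_\tau,d_{\tau j},e_{\tau j}$. We may assume $t\ge2$. The plan is to choose $\tau$ by 0-1 variables and the $\omega_j$ by general integer variables shared among all progressions.

Two difficulties arise. The progressions have different lengths. Moreover, the relaxation may satisfy a bound on a shared variable by averaging a large value in one progression against a small value in another.

To deal with the first, choose $\ell=\log\log N+O(1)$ so that all $e_{\tau j}<2^\ell$. Introduce integer variables

$$0\le w_{ji}\le2^{2^i}-1\qquad(1\le j\le n,\ 0\le i<\ell),$$

and let $W$ be the real box defined by these bounds. If $e=\sum_{i\in J}2^i<2^\ell$, put

$$\Omega_e(w_j)=\sum_{i\in J}2^{\,e\bmod2^i}\,w_{ji}.$$

This is a mixed-radix expansion. It maps the lattice points of $W$ onto $\{0,\dots,2^e-1\}$, and maps $W$ into $[0,2^e-1]$. Thus one set of variables serves for every length.

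To deal with the second, let $\kappa=\lceil\log t\rceil$ and give each $\tau$ a distinct string of $\kappa$ bits. The *central word* of $\tau$ consists of two copies of this string followed by two copies of its complement. A *raised word* of $\tau$ is obtained from the central word by changing one 0 to 1, and a *lowered word* by changing one 1 to 0.

For $\tau\ne\tau'$ there are at least two positions where the central words of $\tau,\tau'$ read $0,1$, and at least two where they read $1,0$. In particular, no word belongs to two indices.

Introduce 0-1 variables $\delta=(\delta^1,\dots,\delta^n)$ in $n$ blocks of length $4\kappa$. Call $\delta$ *admissible with index* $\tau$ if all its blocks are words of $\tau$. For such $\delta$ define the affine map

$$\zeta_\delta(w)=\zeta_\tau+\sum_{j=1}^n\omega_jd_{\tau j},\qquad
\omega_j=\begin{cases}0&\text{if }\delta^j\text{ is lowered},\\ \Omega_{e_{\tau j}}(w_j)&\text{if }\delta^j\text{ is central},\\ 2^{e_{\tau j}}-1&\text{if }\delta^j\text{ is raised}.\end{cases}\tag{3.1}$$

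The new model minimizes $cy$ over

$$Q=\operatorname{conv}\bigcup_{\delta\text{ admissible}}Q_\delta,\qquad Q_\delta=\{(\xi,w,\delta):\ w\in W,\ \xi\in\Pi(\zeta_\delta(w))\}.\tag{3.2}$$

Only $w$ and $\delta$ are declared integer.

A 0-1 vector is a vertex of the unit cube, so fixing $\delta$ leaves exactly $Q_\delta$, or nothing if $\delta$ is inadmissible. At integer $w$, the point $\zeta_\delta(w)$ lies in $Y$, and every point of $Y$ arises from central words. Hence (3.2) is a MIMM for the same function.

Fix $p$, and write $\psi_\delta(w)=\phi_p(\zeta_\delta(w))$. By regularity, $\psi_\delta$ is affine on $W$. The raised and lowered words were introduced for the following lemma.

**Lemma 3.1:** If a face $Z$ of the unit cube contains an admissible vector, then it contains an admissible $\delta^*$ such that $\psi_{\delta^*}\le\psi_\delta$ on all of $W$ for every admissible $\delta\in Z$.

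**Proof:** Write $Z=Z^1\times\dots\times Z^n$ according to the blocks. Say that $\tau$ is *present* if $Z$ contains an admissible vector with index $\tau$. For a present $\tau$, these vectors are obtained by choosing a word of $\tau$ from each $Z^j$ independently. For all of them,

$$\psi_\delta=\gamma_0+\sum_j\gamma_j\omega_j,$$

where the coefficients $\gamma_j$ depend on $\tau$ and $p$ but not on the words chosen.

The three expressions in (3.1) are listed in non-decreasing order at every point of $W$. In block $j$ choose the first available one if $\gamma_j\ge0$, and the last available one otherwise. The resulting vector $\delta_\tau$ is pointwise best among those with index $\tau$. If only one index is present, the lemma follows.

Suppose that at least two indices are present, and that $Z^j$ contains the central word of a present $\tau$. It also contains a word of some $\tau'\ne\tau$, which differs from the central word of $\tau'$ in at most one position. That word therefore has a 1 where the central word of $\tau$ has a 0, and a 0 where it has a 1. Both positions are free in $Z^j$. So $Z^j$ contains a raised word and a lowered word of $\tau$, and our rule does not choose the central word.

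It follows that every $\psi_{\delta_\tau}$ is constant on $W$. Take for $\delta^*$ the $\delta_\tau$ with the smallest constant. ∎

**Theorem 3.2:** For fixed $n$, every function with a model of type $(n,m,N)$ has a hereditary MIMM with $O(\log m+\log\log N)$ integer variables and $(m\log N)^{O(1)}$ variables and constraints in all.

**Proof:** The model (3.2) has $n\ell+4n\kappa$ integer variables. It is the convex hull of $t(4\kappa+1)^n$ polytopes, each with $O(m+\ell+\kappa)$ constraints. Balas's disjunctive formulation [1] describes it in the stated size, using only continuous additional variables.

A node that meets $Q$ restricts $w$ to a box $W'\subseteq W$ with integer corners, and $\delta$ to a face $Z$ of the cube. A point $(\xi,w,\bar\delta)$ of its relaxation is a convex combination of points $(\xi^\delta,w^\delta,\delta)\in Q_\delta$, with weights $\lambda_\delta$. Since $Z$ is a face, all the $\delta$ involved lie in $Z$. The individual $w^\delta$ need not lie in $W'$, but their average $w$ does. For any $p$, Lemma 3.1 gives

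$$p\xi\ \ge\ \sum_\delta\lambda_\delta\psi_\delta(w^\delta)\ \ge\ \sum_\delta\lambda_\delta\psi_{\delta^*}(w^\delta)\ =\ \psi_{\delta^*}(w)\ \ge\ \min_{W'}\psi_{\delta^*}.$$

The last minimum is attained at a corner of $W'$. It is therefore the value of $p\xi$ at an integer-feasible point of the node.

As $p$ is arbitrary, the relaxation projects in $\xi$-space onto the convex hull of the node's integer-feasible points. Applying the map $(x,y)\mapsto(x,cy)$ and adding the upward vertical ray gives (1.3). ∎

The theorem covers all three extensions in Meyer's Appendix B, provided the variables are bounded. The proof gives the convex hull in the whole $(x,y)$-space, although the lower bounds below use only (1.3).

## 4. Bounds on x

We now show that one bound on $x$ can raise the number of integer variables needed for (1.1) from 2 to about $\log\log N$. We will repeatedly use the following consequence of convexity:

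$$P_j\in R(z_j)\ \text{ and }\ \sum_j\lambda_jz_j\in B\quad\Longrightarrow\quad\sum_j\lambda_jP_j\in R(B),\tag{4.1}$$

where the $\lambda_j$ are convex weights.

Call distinct points $P_1,\dots,P_M$ of $\operatorname{epi}f$ a *chain* if, for each $j<M$, some affine function is non-negative on $\operatorname{epi}f$ and vanishes there exactly at $P_j$ and $P_{j+1}$. The first lemma resembles the local descent property of integrally convex functions [6].

**Lemma 4.1:** Given a chain and a hereditary model with $k$ integer variables, there are $z_1,\dots,z_M\in\mathbb Z^k$ with $P_j\in R(z_j)$ and $\|z_{j+1}-z_j\|_\infty\le1$.

**Proof:** Choose any $z_1$ with $P_1\in R(z_1)$. Given $z_j$, let $B$ be the cube of radius 1 about it. Some piece contains $P_{j+1}$, so (4.1) shows that $(1-\theta)P_j+\theta P_{j+1}\in R(B)$ for small $\theta>0$.

By (1.3), this point is a convex combination, with positive weights, of points in pieces belonging to $B$. The affine function associated with $P_j,P_{j+1}$ must vanish at all of them, so each is $P_j$ or $P_{j+1}$. Since $\theta>0$, one is $P_{j+1}$. ∎

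The next lemma is a form of Onn's lattice Radon theorem [12]. We derive it from Doignon's theorem [5]: if every $2^k$ or fewer members of a finite family of convex sets in $\mathbb R^k$ share a lattice point, then all members do.

**Lemma 4.2:** Let $z_1,\dots,z_M\in\mathbb Z^k$, with repetitions allowed, where $k\ge1$ and $M>(k+1)2^k$. There are disjoint index sets $J,J'$ and positive convex weights such that

$$\sum_{j\in J}\lambda_jz_j=\sum_{j\in J'}\lambda'_jz_j\in\mathbb Z^k.\tag{4.2}$$

If all $\|z_i-z_j\|_\infty\le M$, the weights may be taken to be at least $(kM)^{-k}$.

**Proof:** Consider the convex hulls of the subfamilies that omit at most $k+1$ indices. Any $2^k$ of these hulls share some $z_j$, so all of them share a lattice point $z$.

By Carathéodory's theorem, $z$ is a positive convex combination of an affinely independent subfamily $J$. Since $|J|\le k+1$, it is also such a combination of a subfamily $J'$ disjoint from $J$. By Cramer's rule, each weight is a multiple of the reciprocal of a determinant of order at most $k$, formed from differences of the $z_j$. Under the last hypothesis this determinant has magnitude at most $(kM)^k$. ∎

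We next construct economy-of-scale functions with long chains. Linear recurrences have been used since Rubin [13] to produce knapsack problems with many vertices. Here they also control the spacing of the vertices.

Fix integers $K\ge3$ and $M\ge2$, and one choice of the sign $\pm$. Define

$$q_0=0,\qquad q_1=1,\qquad q_{j+1}=Kq_j-q_{j-1},$$

so that $q_{j+1}>(K-1)q_j$ for $j\ge1$. Let $a_1=q_{M+1}$, let $a_2\in(0,a_1)$ be the residue of $\pm q_M$ modulo $a_1$, and put

$$\epsilon=\frac1{2q_M},\qquad c=(a_1,\ a_2+\epsilon),\qquad u=(3a_1,3a_1),\qquad\beta=2a_1^2\pm(1-q_M).$$

Let $F$ be the function (1.1) with these data, restricted to $[\beta,au]$ for the plus sign and to $[0,\beta]$ for the minus sign. After the prices are multiplied by $2q_M$, which does not affect $h$, this is a model of type $(2,7,9K^{2M})$. Since $cy\ge ay$ and $ay$ is an integer,

$$F(x)\ge\lceil x\rceil.\tag{4.3}$$

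Write $p_j=(s_j,r_j)=(q_j,\,q_{M+1-j})$, and set

$$x_j=\beta\pm(r_j-1),\qquad P_j=\big(x_j,\ x_j+\epsilon(s_j-1)\big)\qquad(1\le j\le M).$$

**Lemma 4.3:** The points $P_1,\dots,P_M$ lie on the graph of $F$ and form a chain.

**Proof:** Let $\Lambda$ be the lattice of integer pairs $(s,r)$ with $r\equiv q_Ms\pmod{a_1}$. It has the basis $p_0=(0,a_1)$, $p_1=(1,q_M)$. Since $p_{j+1}=Kp_j-p_{j-1}$, every pair $p_j,p_{j+1}$ is a basis.

For $1\le j<M$, let $L(s,r)=\alpha s+\alpha'r$ equal 1 at $p_j$ and $p_{j+1}$. Then $\alpha,\alpha'>0$, and

$$\frac{\alpha'}{\alpha}=\frac{s_{j+1}-s_j}{r_j-r_{j+1}}<\frac1\epsilon.\tag{4.4}$$

The function $L$ is integer on $\Lambda$, so it is at least 1 at all positive points of $\Lambda$. The lattice points with $L=1$ are $p_j+i(p_{j+1}-p_j)$ for integer $i$. Such a point has $r<0$ if $i\ge2$, and $s<0$ if $i\le-1$. Hence $p_j,p_{j+1}$ are the only positive ones.

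Use the following affine coordinates in the $(x,v)$-plane:

$$s=1+(v-x)/\epsilon,\qquad r=1\pm(x-\beta).$$

The domain of $F$ satisfies $r\ge1$, and $P_j$ has coordinates $p_j$. For integer $y$, the point $(ay,cy)$ has coordinates

$$s_y=y_2+1,\qquad r_y=1\pm(ay-\beta).$$

The choices of $a_2$ and $\beta$ give $(s_y,r_y)\in\Lambda$.

Conversely, given $j$, put $y_2=s_j-1$ and define $y_1$ by $ay=x_j$. Since $p_j\in\Lambda$, the number $y_1$ is an integer. Since $|x_j-2a_1^2|<a_1$ and $0\le a_2y_2<a_1^2$, we have $0\le y\le u$. Thus $P_j\in\operatorname{epi}F$.

Now let $(x,v)\in\operatorname{epi}F$. Choose a feasible $y$ with $v\ge cy$, and let $\sigma=ay-x\ge0$. Then

$$s\ge s_y+\sigma/\epsilon,\qquad|r-r_y|=\sigma.$$

If $r_y\le0$, then $\sigma\ge1$. In that case $s>q_M$ and $r\ge1$, so $L(s,r)>L(p_M)\ge1$.

If $r_y\ge1$, then

$$L(s,r)\ge L(s_y,r_y)+\sigma(\alpha/\epsilon-\alpha')\ge1.$$

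By (4.4), equality requires $\sigma=0$ and $(s,r)=(s_y,r_y)\in\{p_j,p_{j+1}\}$.

Thus $L-1$ is the affine function required in the definition of a chain. It is strictly increasing in $v$, so its zeros in $\operatorname{epi}F$ lie on the graph. ∎

**Theorem 4.4:** For every sufficiently large $N$ there is a function (1.1) with two package sizes whose restriction $F$ to an interval $[0,\beta]$ has a model of type $(2,7,N)$ and satisfies

$$h(F)\ge\log\log N-3\log\log\log N-O(1).$$

The same holds with an interval $[\beta,au]$ in place of $[0,\beta]$.

**Proof:** Given $k\ge1$, take

$$M=(k+1)2^k+1,\qquad D=(kM)^k,\qquad K=2D+1.$$

Suppose that $F$ has a hereditary model with at most $k$ integer variables. Adding variables fixed at zero, we may assume that it has exactly $k$.

Lemmas 4.1–4.3 give a relation (4.2) with all weights at least $1/D$. By (4.1), the points

$$P=\sum_{j\in J}\lambda_jP_j,\qquad P'=\sum_{j\in J'}\lambda'_jP_j$$

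lie in the same piece. The segment between them therefore lies in $\operatorname{epi}F$.

Let $i$ be the smallest index in $J\cup J'$, and say $i\in J$. The $r$-coordinate of $P$ is at least $r_i/D\ge2r_{i+1}$. That of $P'$ is at most $r_{i+1}$. So the $x$-coordinates of $P$ and $P'$ differ by at least 1, and the segment contains a point with $x\in\frac12+\mathbb Z$.

Every $P_j$ satisfies $v-x<\frac12$, and hence so does this point. That contradicts (4.3), and so $h(F)>k$.

Finally, $\log(9K^{2M})=O(k^32^k)$. Taking the largest $k$ for which the data do not exceed $N$ gives the stated bound. ∎

After a shift of $x$, the lower bound $x\ge\beta$ becomes a positive constant on the right-hand side. The upper bound $x\le\beta$ can be written as a second constraint $\beta y_3\ge x$, with a cost-free variable $0\le y_3\le1$. Thus neither of these two failures in Meyer's Appendix B can in general be repaired with a bounded number of integer variables.

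It should also be noted that general integer variables are essential in Theorem 3.2. The graph of $F$ contains at least $a_1$ points $(ia_1,ia_1)$, and by (4.3) no two of them lie in one piece. A model whose integer variables are all 0-1 therefore needs at least $\log a_1$ of them. This is of the order of the logarithm of the data.

Meyer regarded it as an advantage of (1.1) that its integer variables represent physical quantities and carry the costs. The variables of (3.2) do neither. The next result shows that insisting that they carry all the costs loses most of the saving.

**Theorem 4.5:** For every sufficiently large $N$ there is a function $F$ of either of the forms in Theorem 4.4, with a model of type $(2,7,N)$, for which every hereditary MIMM whose objective involves only integer variables has $\Omega(\log N/\log\log N)$ of them.

**Proof:** Take $K=3$ and the largest permissible $M$, so that $M=\Theta(\log N)$. Let the model have $k$ integer variables and objective $\tilde cz$, and choose the $z_j$ by Lemma 4.1. Since $P_j$ is on the graph, its height is $v_j=\tilde cz_j$. Hence

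$$\tilde c(z_j-z_{j+1})=v_j-v_{j+1}=\pm(r_j-r_{j+1})-\epsilon(s_{j+1}-s_j)\qquad(1\le j<M).$$

Each integer $r_j-r_{j+1}$ exceeds the sum of the later ones, and the terms containing $\epsilon$ total less than $\frac12$ in magnitude. These $M-1$ numbers therefore have $2^{M-1}$ distinct subset sums.

Each subset sum equals $\tilde cd$ for an integer vector $d$ with $\|d\|_\infty<M$. Thus $2^{M-1}\le(2M)^k$. ∎

This is nearly sharp. Expanding $y_1,y_2$ in binary and taking the convex hull gives such a model with $O(\log N)$ integer variables.

## 5. Many Constraints

It remains to show that the term $\log m$ is necessary. The functions used for this purpose are finite only at integers, so each piece lies on a single vertical line.

**Theorem 5.1:** For every $k\ge1$ there is a function $f$ with $h(f)>k$ that has a model of type $(2,\,O(k2^k),\,2^{O(k)})$.

**Proof:** Put $\rho=(k+1)2^k$, $M=2\rho+1$ and $G=10^k$. For each vector of gaps $\Delta\in\{1,\dots,G\}^{2\rho}$, define points $P_j=(x_j,v_j)$ by

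$$P_1=(0,0),\qquad P_{j+1}=P_j+(\Delta_j,\ 2j\Delta_j+1).$$

These steps are primitive lattice vectors with strictly increasing slopes. Let $g$ be the convex piecewise-linear function interpolating the $P_j$. Set $f(x)=\lceil g(x)\rceil$ at the integers of $[0,x_M]$, and $f(x)=+\infty$ elsewhere.

A model for $f$ minimizes $y_2$ subject to

$$y_1=x,\qquad 0\le y_1\le x_M,\qquad g(y_1)\le y_2\le v_M,\qquad y_1,y_2\text{ integer}.$$

It has $M+4$ inequalities and integer data of magnitude $O(M^2G^2)=2^{O(k)}$. Since the steps are primitive, the $P_j$ form a chain.

Suppose that $h(f)\le k$. Lemma 4.1 gives a path $z_1,\dots,z_M$ in $\mathbb Z^k$. Up to translation, there are at most $3^{2\rho k}$ such paths.

Each piece lies on a vertical line. By (4.1), every relation (4.2) among the $z_j$ therefore forces

$$\sum_{j\in J}\lambda_jx_j=\sum_{j\in J'}\lambda'_jx_j.$$

These equations define a subspace of $\mathbb R^M$ that depends only on the path up to translation. By Lemma 4.2, any $\rho+1$ coordinates satisfy a nontrivial equation on this subspace. Its dimension is consequently at most $\rho$.

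For a given path, the gap vector thus also lies in a fixed subspace of dimension at most $\rho$. Such a subspace contains at most $G^\rho$ points of $\{1,\dots,G\}^{2\rho}$. The number of gap vectors with $h(f)\le k$ is therefore at most

$$3^{2\rho k}G^\rho=(9^kG)^\rho<G^{2\rho}.$$

Some gap vector must give $h(f)>k$. ∎

**Proof of Theorem 1.1:** The upper bound is Theorem 3.2. Theorem 4.4 gives $H_n(m,N)=\Omega(\log\log N)$ for large $N$. For large $m$, take $k$ in Theorem 5.1 to be a sufficiently small multiple of $\log m$. The number of inequalities and the data are then at most $m\le N$, so $H_n(m,N)=\Omega(\log m)$.

The larger of $\log m$ and $\log\log N$ is at least half their sum. Bounded values of the parameters are covered by $H_n\ge1$, which holds because the function equal to zero on $\{0,1\}$ and $+\infty$ elsewhere is nonconvex. ∎

## 6. Conclusion

Optimality at every node is a special property of Meyer's model. With only two package sizes, a single bound on $x$ can make it unattainable by any model with a prescribed number of integer variables. For bounded models with a fixed number of variables it can always be recovered in polynomial size, using $O(\log m+\log\log N)$ integer variables, and this order is best possible for $n\ge2$ and $7\le m\le N$.

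We have not determined the leading constants or their dependence on $n$. The results concern the quality of the relaxations at the nodes, and no claim is made that the new model gives smaller trees or shorter solution times.
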